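# ESTIMATING ALL THE CUT-POINTS OF A FAMILY OF TIED QUANTIZED CHAINS

Claude

*Autonomous unpublished manuscript*

SUMMARY – *Cassandro, Collet, Duarte, Galves and Garcia proved that one of the universal cut-points of a family of stationary ergodic tied quantized chains can be estimated consistently. Under weaker hypotheses we construct a list, free of tuning parameters, whose first N entries converge almost surely to all the N identifiable cut-points. If the conditional laws of the chains are regular at the cut-points, the error on the quantile scale has the optimal order 1/T for samples of length T, with no mixing condition. This regularity holds for almost all weights of the regions when present and past have finite mutual information. For independent chains with regular one-step conditional laws we obtain limit laws and confidence sets. We estimate N consistently when the conditional densities have a known modulus of continuity. Under the original hypotheses alone, no estimator can determine N or guarantee a speed of convergence.*

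KEYWORDS – Ergodic chains, Long memory, Number of cut-points, Speed of convergence, Tied quantized chains, Universal cut-points

## 1. INTRODUCTION

The sonority of an utterance is a time series in $[0,1]$ recording how regular the acoustic signal is. Cassandro *et al.* [2007] modeled the sonorities of several languages by a family of tied quantized chains. In this model, $N$ cut-points divide $[0,1]$ into regions. All languages share the regions and the distribution of the sonority inside each of them, but each language visits the regions in its own way.

Their main theorem compares two languages. The point where the two empirical distribution functions are farthest apart converges almost surely to one cut-point, provided that the languages give different weights to every region and that the limiting maximum is unique. For the other cut-points they propose an iteration over a covering of $[0,1]$. They give no speed of convergence and leave the estimation of $N$ open.

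The present paper treats these three questions. Theorem 1 removes both provisos, recovers all the identifiable cut-points as the first $N$ entries of a single list, and bounds the error, under stationarity and ergodicity alone. Theorem 5 shows that in this generality neither a speed nor the value of $N$ can be obtained. Both become accessible when the conditional laws of the chains are regular in the sonority variable, however long their memory. Under conditions of this kind we obtain the optimal speed $1/T$ (Theorem 2), limit laws and confidence sets for independent chains (Theorem 3), and a strongly consistent estimator of $N$ (Theorem 4).

The later work on this model known to us concerns the symbolic chains (see [Nobre, 2008]). The closest estimation results come from threshold regression, where the speed $1/T$, compound Poisson limits and the selection of the number of thresholds are well studied (cf. [Chan, 1993], [Gonzalo, Pitarakis, 2002], [Grønneberg *et al.*, 2026]). These works rely on independent or martingale difference errors. The tied model offers no such structure, since it constrains only the one-dimensional marginals. Other sources of our methods are credited in Section 5.

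Section 2 defines the model and the estimator. Section 3 studies its speed, and Section 4 the number of cut-points. Section 5 contains a discussion. All the propositions and theorems are proved in the appendix.

## 2. FAMILIES OF TIED QUANTIZED CHAINS

Let $\mathcal L$ be a finite set with at least two elements. For each $l\in\mathcal L$, let $(S^l_t)_{t\in\mathbf Z}$ be a stationary ergodic process with values in $[0,1]$ and marginal law $\mu^l$. We observe $S^l_1,\dots,S^l_T$ for every $l$. The different processes may depend on each other.

ASSUMPTION 1. *There are points $0=c_0<c_1<\dots<c_{N+1}=1$, atomless probability measures $\pi_j$ with support $I_j=[c_j,c_{j+1}]$, and weights $p^l(j)>0$ such that*
$$\mu^l=\sum_{j=0}^N p^l(j)\,\pi_j\qquad\text{for all } l\in\mathcal L .$$

For $x\in\mathbb R^{\mathcal L}$ write $|x|=\sum_l|x_l|$. Put
$$F^l(r)=\mu^l([0,r]),\qquad F=(F^l)_{l},\qquad H=\sum_lF^l,\qquad v_j=\frac{(p^l(j))_l}{\sum_l p^l(j)} .$$
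The function $H$ is continuous and strictly increasing, and
$$F(s)-F(r)=(H(s)-H(r))\,v_j\qquad\text{for } r,s\in I_j. \tag{1}$$
We measure errors on the quantile scale, by $d(r,s)=|H(r)-H(s)|$. If the $\pi_j$ have densities bounded away from zero, then $|r-s|$ is at most a constant times $d(r,s)$.

If $v_{j-1}=v_j$, merging $I_{j-1}$ and $I_j$ preserves Assumption 1, so $c_j$ is not identifiable. We perform all such mergers and suppose from now on that
$$N\ge1\quad\text{and}\quad v_{j-1}\neq v_j\ \text{ for } j=1,\dots,N. \tag{2}$$
The cut-points $c_1,\dots,c_N$ are then exactly the points where the curve $F$ changes direction. The point estimated by Cassandro *et al.* [2007] from a pair $l,l'$ is among them, because $p^l(j)-p^{l'}(j)$ changes sign there.

For vectors with nonnegative coordinates define the continuous functions
$$\Psi(x)=\sum_l x_l\log\frac{x_l}{|x|},\qquad G(x,y)=\Psi(x)+\Psi(y)-\Psi(x+y),$$
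where terms with $x_l=0$ vanish. For $0\le a\le r\le b\le1$ let
$$W(a,r,b)=G\big(F(r)-F(a),\,F(b)-F(r)\big).$$
Up to a constant factor, this is the information about the language gained by splitting $[a,b]$ at $r$.

PROPOSITION 1. *Let $a<b$ belong to $\{c_0,\dots,c_{N+1}\}$. If $]a,b[$ contains no cut-point, then $W(a,\cdot,b)=0$. Otherwise the maximum of $W(a,\cdot,b)$ is positive and is attained only at cut-points. At any maximizer $c_j$, the vector*
$$\theta=\nabla\Psi\big(F(c_j)-F(a)\big)-\nabla\Psi\big(F(b)-F(c_j)\big)$$
*satisfies $\theta\cdot v_{j-1}>0>\theta\cdot v_j$.*

Let $\widehat\mu^l_T$ be the empirical measure of $S^l_1,\dots,S^l_T$. Define $\widehat F_T$, $\widehat H_T$ and $\widehat W_T$ by substituting $\widehat\mu^l_T$ for $\mu^l$.

The list is built as follows. Start from $D_0=\{0,1\}$. At step $k\ge1$, maximize $\widehat W_T(a,r,b)$ over all consecutive points $a<b$ of $D_{k-1}$ and all $r\in[a,b]$. Call $\widehat r_k$ the smallest maximizing $r$, and set $D_k=D_{k-1}\cup\{\widehat r_k\}$. The smallest maximizer exists because the criterion is a right-continuous step function of $r$.

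The construction does not use $N$. Let $\widehat c_1\le\dots\le\widehat c_N$ be the increasing rearrangement of $\widehat r_1,\dots,\widehat r_N$, and put $\widehat c_0=0$, $\widehat c_{N+1}=1$. With $\Delta_T=\widehat F_T-F$, define
$$R_T(c,\eta)=\sup\big\{d(r,c)\ :\ r\in[0,1],\ |\Delta_T(r)-\Delta_T(c)|\ge\eta\,d(r,c)\big\}.$$
This is the largest scale at which the empirical masses of intervals ending at $c$ have relative error at least $\eta$.

THEOREM 1. *Under Assumption 1 there is $\eta>0$, depending only on the weights, such that almost surely, for all large $T$ and all $j=1,\dots,N$,*
$$d(\widehat c_j,c_j)\le R_T(c_j,\eta)\le\frac2\eta\,\sup_r|\Delta_T(r)|. \tag{3}$$
*In particular, $\widehat c_j\to c_j$ almost surely for every $j$.*

## 3. THE SPEED OF CONVERGENCE

The middle term of (3) can be much smaller than the last one. To exploit this, we separate the slow and the fast fluctuations of each chain. We omit the index $l$ when a single chain is considered.

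A *compensator* of $(S_t)$ is a stationary ergodic sequence $(\nu_t)$ of random probability measures on $[0,1]$ such that $\mathbb E\nu_0=\mu$ and, for some constant $C$,
$$\mathbb E\Big(\sum_{t=1}^T\big[\mathbf 1\{S_t\in J\}-\nu_t(J)\big]\Big)^2\le C\,T\mu(J)\quad\text{for all $T$ and all intervals } J. \tag{4}$$
It is called *one-step* if $\nu_t$ is the conditional law of $S_t$ given $\mathcal F_{t-1}$, for some filtration to which the chain is adapted.

Compensators always exist. For any $m\ge1$, the conditional law of $S_t$ given $(S_u)_{u\le t-m}$ is one, with $C=2m-1$, since summands of (4) at distance at least $m$ are then orthogonal.

Given a cut-point $c$ and $r\ne c$, put
$$J_r=\,]\min(r,c),\max(r,c)],\qquad q_t(r)=\nu_t(J_r)/\mu(J_r).$$

ASSUMPTION 2. *Each chain has a compensator such that, at every cut-point $c$, the limits $q_0(c-)$ and $q_0(c+)$ exist almost surely and $\mathbb E\sup_{r\ne c}q_0(r)<\infty$.*

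THEOREM 2. *Under Assumptions 1 and 2, $T R_T(c_j,\eta)$ is bounded in probability for every $j=1,\dots,N$ and every $\eta>0$. Hence $d(\widehat c_j,c_j)=O_{\mathbb P}(1/T)$.*

This order is optimal in the minimax sense, even for independent observations. Take two independent i.i.d. chains, one uniform and the other with density
$$f_x=1+\tfrac12\big(\mathbf 1_{[0,x]}-x\big),\qquad 0<x<1. \tag{5}$$
The only cut-point is $x$, and $d(r,s)\ge|r-s|$. Since $\|f_x-f_y\|_1\le|x-y|$, the laws of the samples for $x$ and $y=x+1/T$ are within total variation distance $1/2$. Under one of them, any estimator errs by at least $1/(2T)$ with probability at least $1/4$.

Assumption 2 holds in each of the following examples.

(a) The maximal correlation coefficients of the chain are summable. Take $\nu_t=\mu$.

(b) The symbolic chain $(X_t)$, which records the region containing $S_t$, is an arbitrary stationary ergodic process. Given this process, the $S_t$ are independent with laws $\pi_{X_t}$. Take $\nu_t=\pi_{X_t}$, which is one-step if each $\mathcal F_t$ contains the whole symbolic chain.

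(c) $S_t=(F^l)^{-1}(\Phi(\xi_t))$, where $\Phi$ is the standard normal distribution function and $(\xi_t)$ is a stationary ergodic standard Gaussian sequence with positive one-step prediction variance. Take the conditional law given the past. On compact subsets of $]0,1[$ its density with respect to $\mu$ is bounded and $d$-Lipschitz, with nonrandom constants.

Examples (b) and (c) impose no rate of decay on the correlations. The next result shows that Assumption 2 is typical in a much larger class.

PROPOSITION 2. *For each $l$, fix a stationary ergodic process $(U^l_t)$ with uniform marginal on $[0,1]$. Suppose that, for some $m\ge1$, the mutual information between $U^l_0$ and $(U^l_t)_{t\le-m}$ is finite. Then, for Lebesgue-almost every choice of weights and for every choice of the $c_j$ and $\pi_j$, the chains $S^l_t=(F^l)^{-1}(U^l_t)$ satisfy Assumption 2.*

Every tied family can be written in this form, with $U^l_t=F^l(S^l_t)$. The only restriction on the dependence is therefore the finiteness of the information.

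To obtain limit laws we estimate each cut-point again between its neighbors. Fix $j$, and let $\widetilde c_j$ be the smallest maximizer of $\widehat W_T(\widehat c_{j-1},\cdot,\widehat c_{j+1})$. Put
$$\Lambda_T(r)=T\big[\widehat W_T(\widehat c_{j-1},\widetilde c_j,\widehat c_{j+1})-\widehat W_T(\widehat c_{j-1},r,\widehat c_{j+1})\big]$$
on $[\widehat c_{j-1},\widehat c_{j+1}]$, and $\Lambda_T=+\infty$ elsewhere.

Let $\theta=(\log(v^l_{j-1}/v^l_j))_l$. Let $\Pi=(\Pi^l)_l$ consist of independent Poisson processes on $\mathbb R$, where $\Pi^l$ has intensity $v^l_{j-1}$ on the negative half-line and $v^l_j$ on the positive one. Define
$$Z(s)=\theta\cdot\Pi(]0,s])\ \text{ for } s\ge0,\qquad Z(s)=-\theta\cdot\Pi(]s,0])\ \text{ for } s<0 .$$

THEOREM 3. *Suppose that the chains are mutually independent and satisfy Assumptions 1 and 2 with one-step compensators.*

*(i) $\Lambda_T(c_j)$ converges in law to $\max Z$.*

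*(ii) For $0<\alpha<1$, the set $\mathcal C_T=\{r:\Lambda_T(r)\le\log(2/\alpha)\}$ has $d$-diameter $O_{\mathbb P}(1/T)$, and $\liminf_T\mathbb P\{c_j\in\mathcal C_T\}\ge1-\alpha$.*

*(iii) If $\theta\cdot n\neq0$ for every nonzero vector $n$ of nonnegative integers, then $T(H(\widetilde c_j)-H(c_j))$ converges in law to the smallest maximizer of $Z$.*

These limits depend only on the weights. They are the same as for independent observations, whatever the memory of the chains.

## 4. THE NUMBER OF CUT-POINTS

Fix an interval $K=[a_*,b_*]\subset[0,1]$ with $a_*<c_1$ and $c_N<b_*$. The choice $K=[0,1]$ is always allowed. Fix also a nondecreasing function $\omega:[0,\infty[\,\to[0,\infty[$ with $\omega(0+)=0$.

ASSUMPTION 3. *Each chain has a compensator such that, almost surely, $\nu_0$ has on $K$ a density $g_0$ with respect to $\mu$ satisfying*
$$|g_0(r)-g_0(s)|\le V_0\,\omega(d(r,s))$$
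*whenever $r,s\in K$ lie in the interior of the same region. The random variable $V_0$ is integrable.*

Examples (a) and (b) satisfy this assumption with $K=[0,1]$ and $V_0=0$. Example (c) satisfies it with $\omega(h)=h$ when $K\subset\,]0,1[$.

Put $h_T=T^{-1/10}$ and choose thresholds such that
$$\lambda_T\to0,\qquad \lambda_T/\big(h_T+\omega(2h_T)\big)\to\infty. \tag{6}$$
The single choice $\lambda_T=1/\log T$ serves for all Hölder moduli.

We *accept* the entry $r=\widehat r_k$ of the list if both of the following conditions hold.

1. $r\in K$, and $|\widehat H_T(r)-\widehat H_T(s)|\ge2h_T$ for all $s\in\{a_*,b_*,\widehat r_1,\dots,\widehat r_{k-1}\}$.
2. With $r^\pm=\inf\{s:\widehat H_T(s)\ge\widehat H_T(r)\pm h_T\}$, we have
$$\Gamma_T(r):=h_T^{-1}\big|\widehat F_T(r^+)-2\widehat F_T(r)+\widehat F_T(r^-)\big|\ge\lambda_T .$$

Let $\widehat N_T$ be the number of entries accepted before the first rejection.

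THEOREM 4. *Under Assumptions 1 and 3 and condition (6), almost surely $\widehat N_T=N$ for all large $T$.*

The last theorem shows that some additional assumption is needed in Theorems 2 and 4. Let $\mathcal B$ be the class of pairs of independent stationary chains with the following properties:

- Assumption 1 holds, with uniform laws $\pi_j$;
- $p^1(j)\ne p^2(j)$ for all $j$, and $|F^1-F^2|$ has a unique maximizer;
- each chain is $\beta$-mixing and has finite mutual information between $S_0$ and $(S_t)_{t<0}$.

Every member of $\mathcal B$ satisfies all the hypotheses of the theorem of Cassandro *et al.* [2007].

THEOREM 5. *(i) Let $N\ge1$. No sequence of estimators converges in probability to the number of cut-points for all members of $\mathcal B$ that have $N$ or $N+1$ cut-points and satisfy Assumption 3 with $K=[0,1]$ and some $\omega$.*

*(ii) Let $\varepsilon_T>0$ tend to zero. No sequence of estimators $\check c_T$ satisfies $\mathbb P\{|\check c_T-c_1|\le\varepsilon_T\}\to1$ for all members of $\mathcal B$ with one cut-point.*

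Thus any modulus of continuity given in advance allows the cut-points to be counted, while the mere existence of a modulus does not. Part (ii) also shows that the exceptional set of weights in Proposition 2 cannot be removed.

## 5. DISCUSSION

Cassandro *et al.* [2007] suggested estimating $N$ by a criterion such as BIC, and noted that this would require a likelihood and hence further conditions. Theorem 5 shows that every method requires further conditions. Theorem 4 shows that a likelihood is unnecessary. In example (b), for instance, the cut-points can be counted, and located within $O_{\mathbb P}(1/T)$, with no assumption on the symbolic chains beyond stationarity and ergodicity. We have not reanalyzed the linguistic corpus, and we make no claim about the number of cut-points it supports.

Several ingredients are classical. The list is a best-first version of binary segmentation [Vostrikova, 1981], and thresholds were estimated one at a time by Gonzalo and Pitarakis [2002]. The convexity argument of Proposition 1 is a population version of the observation of Fayyad and Irani [1992] on entropy splits. Centering by conditional laws was used in ergodic density estimation by Györfi [1981], and in Poisson approximation by Freedman [1974]. Likelihood ratio confidence sets for a change-point are studied in [Siegmund, 1988], and counting jumps by one-sided windows in [Yin, 1988]. Our contribution is the local bound (3) and the results without mixing that follow from it, together with the limitations in Theorem 5.

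There is a parallel theory for changes in time. For ergodic sequences, Khaleghi and Ryabko [2012] introduced ranked lists of change-points, whose number cannot be estimated in general [Ryabko, 2010]. Ben Hariz *et al.* [2007] obtained the speed $1/T$ for classes of sequences with long memory. These results do not apply to cut-points, which lie in the state space of stationary chains. The proof of Theorem 5 is a diagonal construction in the tradition of [Adams, Nobel, 1998] and [Ryabko, 2010]. Rare persistent states are also used by Yao [2026].

## PROOFS

We work on the almost sure event on which no observation equals any of $c_0,\dots,c_{N+1}$ and $\sup_r|\Delta_T(r)|\to0$. The latter property follows from Birkhoff's theorem, monotonicity and the continuity of $F$. Since $G$ is uniformly continuous on bounded sets, $\widehat W_T$ then converges uniformly to the continuous function $W$. For a compensator, a bar denotes the average over $t=1,\dots,T$, as in $\bar\nu_T$ and $\bar q_T$.

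*Proof of Proposition 1.* By the log-sum inequality, $G(x,y)\ge0$, with equality exactly when $x$ and $y$ are linearly dependent. As $\Psi$ is homogeneous of degree one, it is convex. Moreover, it can be affine on a segment only if the endpoints are linearly dependent.

If $]a,b[$ contains no cut-point, (1) gives $W(a,\cdot,b)=0$. Conversely, if $W(a,\cdot,b)=0$, then $F(r)-F(a)$ is a multiple of $F(b)-F(a)$ for every $r\in[a,b]$. All regions inside $[a,b]$ then have the same $v_j$, so by (2) there is no cut-point in $]a,b[$.

Suppose that the maximum $M$ is positive, and let $I_j\subset[a,b]$. By (1), $\varphi(s)=W(a,H^{-1}(s),b)$ is, on $H(I_j)$, a sum of two convex functions and a constant. If $\varphi$ were constant there, both convex functions would be affine. Then $F(r)-F(a)$ and $F(b)-F(r)$ would both be multiples of $v_j$ for $r\in I_j$, and the constant would be zero. So $\varphi$ is not identically $M$ on $H(I_j)$.

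A continuous convex function on an interval that is bounded by $M$ and not identically $M$ can equal $M$ only at an endpoint. Its derivative from such an endpoint into the interval is strictly negative. Since $W$ vanishes at $r=a$ and $r=b$, every maximizer is a cut-point $c_j\in\,]a,b[$. The function $\Psi$ is smooth on the open orthant, so the left and right derivatives of $\varphi$ at $H(c_j)$ are $\theta\cdot v_{j-1}$ and $\theta\cdot v_j$. This gives their signs. ■

The next lemma is used for Theorems 1 and 3.

LEMMA 1. *There are constants $\eta,B>0$, depending only on the weights, with the following property. Let $a$, $b$, a maximizer $c=c_j$ and $\theta$ be as in Proposition 1. Suppose that $(a_T,r_T,b_T)\to(a,c,b)$ along some sequence of values of $T$. Then*
$$\widehat W_T(a_T,r_T,b_T)-\widehat W_T(a_T,c,b_T)=\theta_T\cdot\big(\widehat F_T(r_T)-\widehat F_T(c)\big),\qquad\theta_T\to\theta. \tag{7}$$
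*If the left side is at least $-x/T$ for some $x\ge0$, then eventually*
$$d(r_T,c)\le\max\{R_T(c,\eta),\,Bx/T\}.$$

*Proof of Lemma 1.* Apply the mean value theorem to $z\mapsto G(z-\widehat F_T(a_T),\widehat F_T(b_T)-z)$ on the segment from $\widehat F_T(c)$ to $\widehat F_T(r_T)$. Both arguments of $G$ converge to points of the open orthant, which gives (7).

Let $\kappa=\min(\theta\cdot v_{j-1},-\theta\cdot v_j)>0$. By (1), the right side of (7) is eventually at most
$$-\tfrac\kappa2\,d(r_T,c)+2\|\theta\|_\infty|\Delta_T(r_T)-\Delta_T(c)| .$$
Let $\eta$ be the minimum of $\kappa/(8\|\theta\|_\infty)$, and $B$ the maximum of $4/\kappa$, over the finitely many possible triples $(a,c,b)$. If $d(r_T,c)>R_T(c,\eta)$, the last display is at most $-\kappa\,d(r_T,c)/4$. Hence $d(r_T,c)\le Bx/T$ in that case. ■

*Proof of Theorem 1.* The second inequality in (3) follows from the definition of $R_T$. For the first, it suffices to show that every infinite sequence of values of $T$ has a subsequence along which it eventually holds.

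Choose a subsequence along which, for each $k\le N$, the triple selected at step $k$ converges to some $(a_k,r_k,b_k)$. We show by induction that the $r_k$ are distinct cut-points and that eventually $d(\widehat r_k,r_k)\le R_T(r_k,\eta)$.

Assume this for all indices below $k$. Then $D_{k-1}$ converges to a set $D$ of $k+1$ distinct points of $\{c_0,\dots,c_{N+1}\}$, and consecutive points converge to consecutive points. By uniform convergence, $(a_k,r_k,b_k)$ maximizes $W(a,r,b)$ over consecutive $a<b$ in $D$ and $r\in[a,b]$.

Since $k\le N$, some cut-point is missing from $D$. By Proposition 1 the maximum is positive, and $r_k$ is a cut-point in $]a_k,b_k[$, hence outside $D$. Lemma 1 with $x=0$ gives the required bound.

Thus $r_1,\dots,r_N$ is a permutation of $c_1,\dots,c_N$, and (3) follows by rearrangement. ■

LEMMA 2. *Under Assumption 2, fix a chain, a cut-point $c$ and $\varepsilon>0$. There is a nonrandom $\delta>0$ such that almost surely, for all large $T$,*
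$$|\bar q_T(r)-1|\le\varepsilon\qquad\text{whenever } 0<|r-c|\le\delta .$$

*Proof of Lemma 2.* We have $\mathbb Eq_0(r)=1$. By dominated convergence, $\mathbb Eq_0(c+)=1$, and for small $\delta$,
$$\mathbb E\sup_{c<r\le c+\delta}|q_0(r)-q_0(c+)|<\varepsilon/2 .$$
Apply Birkhoff's theorem to this supremum and to $q_t(c+)$. The left side of $c$ is treated in the same way. ■

*Proof of Theorem 2.* Fix a cut-point $c$, a chain, and $0<\varepsilon<\min(1/2,\eta/4)$. Take $\delta$ from Lemma 2. Define $s_k\downarrow c$ by $s_0=c+\delta$ and
$$m_k:=\mu(J_{s_k})=m_0(1+\varepsilon)^{-k}.$$
By (4) and Chebyshev's inequality,
$$\mathbb P\{|\widehat\mu_T(J_{s_k})-\bar\nu_T(J_{s_k})|>\varepsilon m_k\}\le \frac{C}{\varepsilon^2Tm_k}.$$
For $A>0$, the sum of these bounds over all $k$ with $m_k\ge A/(2T)$ is at most $3C/(\varepsilon^3A)$. By Lemma 2, outside an event of probability $3C/(\varepsilon^3A)+o(1)$, all these $k$ satisfy $|\widehat\mu_T(J_{s_k})-m_k|\le2\varepsilon m_k$.

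Let $s_{k+1}<r\le s_k$ and $\mu(J_r)\ge A/T$. Then $m_{k+1}\ge A/(2T)$, so monotonicity gives
$$\frac{1-2\varepsilon}{1+\varepsilon}\le\frac{\widehat\mu_T(J_r)}{\mu(J_r)}\le(1+2\varepsilon)(1+\varepsilon).$$
Hence $|\widehat\mu_T(J_r)-\mu(J_r)|\le4\varepsilon\mu(J_r)$. For $r>s_0$ the same inequality eventually holds by uniform convergence. The case $r<c$ is symmetric.

Let $v_*=\min_{l,j}v^l_j$, so that $\mu^l(J_r)\ge v_*d(r,c)$ for every $l$. Sum the preceding inequalities over $l$. Outside an event of probability $O(1/A)+o(1)$ we get
$$|\Delta_T(r)-\Delta_T(c)|\le4\varepsilon\,d(r,c)<\eta\,d(r,c)\quad\text{whenever } d(r,c)\ge \frac{A}{v_*T}.$$
In that case $R_T(c,\eta)\le A/(v_*T)$. This proves the first assertion, and Theorem 1 gives the second. ■

*Proof of Proposition 2.* Finite mutual information implies that $U_0$ has a jointly measurable conditional density $g$ given $(U_t)_{t\le-m}$, with $\mathbb E\int_0^1g\log^+g<\infty$. Let $g^*(u)$ be the supremum of the averages of $g$ over intervals containing $u$. The maximal theorem of Hardy and Littlewood [1930] states that, with a universal constant $A$,
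$$\int_0^1g^*\le A\Big(1+\int_0^1g\log^+g\Big).$$
Take expectations, and apply Fubini's theorem and Lebesgue's differentiation theorem. For every $u$ outside a nonrandom null set $E$, we find that $\mathbb Eg^*(u)<\infty$ and that the one-sided averages of $g$ at $u$ converge almost surely. The set $E$ depends only on the law of $(U_t)$.

Use the conditional law given $(S_u)_{u\le t-m}$ as compensator. Then $q_0(r)$ is the average of $g$ between $F^l(c_j)$ and $F^l(r)$. So Assumption 2 holds for this chain as soon as none of the numbers
$$F^l(c_j)=p^l(0)+\dots+p^l(j-1),\qquad j=1,\dots,N,$$
belongs to $E$. This excludes a null set of weights. ■

*Proof of Theorem 3.* Let $\Pi^l_T$ be the point process with points $T(H(S^l_t)-H(c_j))$, $1\le t\le T$. We first show that it converges in law to $\Pi^l$.

Let $f\ge0$ be a finite linear combination of indicators of bounded intervals $]s,s']$. Put
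$$y_t=f\big(T(H(S^l_t)-H(c_j))\big),\qquad u_t=\mathbb E[1-e^{-y_t}\mid\mathcal F_{t-1}].$$
By (1) and Lemma 2, $\sum_{t\le T}u_t$ tends almost surely to the integral $A$ of $1-e^{-f}$ against the intensity of $\Pi^l$. Also $u_t$ is at most a constant times $T^{-1}\sup_rq_t(r)$. These suprema are identically distributed and integrable, so $\max_{t\le T}u_t\to0$ almost surely.

Replace $y_t$ and $u_t$ by zero from the first $t$ at which $u_t>1/2$ or $u_1+\dots+u_t>A+1$. This modification is predictable, and with probability tending to one it changes nothing. After it, $\prod_te^{-y_t}/(1-u_t)$ has mean one. The factor $\prod_t(1-u_t)^{-1}$ is bounded by $e^{2(A+1)}$ and tends to $e^A$ in probability. Therefore $\mathbb E\exp(-\sum_ty_t)\to e^{-A}$. This proves the convergence of $\Pi^l_T$, and independence makes it joint in $l$.

Apply Proposition 1 with $a=c_{j-1}$ and $b=c_{j+1}$. The unique maximizer is $c_j$. Since $\nabla\Psi(x)=(\log(x_l/|x|))_l$, the vector $\theta$ is the one defining $Z$. In particular $Z(s)\to-\infty$ as $|s|\to\infty$, by the law of large numbers.

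By Theorem 1 and uniform convergence, all points of $\mathcal C_T$ tend to $c_j$. Lemma 1 with $x=\log(2/\alpha)$ and Theorem 2 then give
$$\sup_{r\in\mathcal C_T}d(r,c_j)=O_{\mathbb P}(1/T). \tag{8}$$
This proves the assertion on the diameter. It applies in particular to $\widetilde c_j\in\mathcal C_T$.

Put $Z_T(s)=\Lambda_T(c_j)-\Lambda_T(r)$, where $H(r)=H(c_j)+s/T$. Fix $M>0$. By (7), on $[-M,M]$ the process $Z_T$ is given by the formula for $Z$, with $\Pi_T$ in place of $\Pi$ and with vectors $\theta_T(s)$, converging uniformly to $\theta$, in place of $\theta$.

Almost surely, $\Pi$ has finitely many points in $[-M,M]$, all distinct and different from $0$ and $\pm M$. Hence the number of jumps of $Z_T$ in this interval, their positions and the successive levels converge jointly in law to those of $Z$. So the maximum over $[-M,M]$ converges in law. Under the condition in (iii), the levels of $Z$ are distinct, and the smallest maximizer over $[-M,M]$ converges as well. Letting $M\to\infty$, and using (8) and $Z(\pm\infty)=-\infty$, proves (i) and (iii).

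Finally,
$$\sum_lv^l_j(e^{\theta_l}-1)=\sum_lv^l_{j-1}(e^{-\theta_l}-1)=0 .$$
Thus $(e^{Z(s)})_{s\ge0}$ and $(e^{Z(-s)})_{s\ge0}$ are martingales of mean one. Doob's inequality gives $\mathbb P\{\max Z\ge x\}\le2e^{-x}$. Together with (i) and the portmanteau theorem, this completes (ii). ■

*Proof of Theorem 4.* Write $h=h_T$. All estimates below hold almost surely, with constants that may be random.

Fix a chain. Let $g_t$ be the density of $\nu_t$, and let $V_t$ be its smallest admissible constant in Assumption 3. By Birkhoff's theorem, $\bar V_T$ is bounded. So $\bar g_T$ has modulus of continuity $O(\omega)$ on the part of $K$ interior to each region. Its $\mu$-average over any fixed subinterval tends to one. Hence $\bar g_T\to1$ uniformly on these sets.

We next show that
$$\sup_{r\le s\text{ in }K}\big|\widehat\mu_T(]r,s])-\bar\nu_T(]r,s])\big|=O(T^{-1/5})=O(h^2). \tag{9}$$
For $T=n^5$, divide $K$ into $n$ intervals of equal $\mu$-mass, with right endpoints $x_i$. By (4), the probability that $|(\widehat\mu_T-\bar\nu_T)(]a_*,x_i])|>1/n$ for some $i$ is at most $Cn^{-2}$. Each of the $n$ intervals has $\bar\nu_T$-mass $O(1/n)$. The Borel–Cantelli lemma and monotonicity give (9) along $T=n^5$. Between $n^5$ and $(n+1)^5$ both measures change by $O(1/n)$ in total variation, so (9) holds for all $T$.

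Define $w_T=(v^l_j\,\bar g^l_T)_l$ on the part of $K$ interior to $I_j$. There $w_T\to v_j$ uniformly, and $w_T$ has modulus $O(\omega)$. By (9), uniformly for $r\le s$ in $K$,
$$\widehat F_T(s)-\widehat F_T(r)=\int_r^sw_T\,dH+O(h^2). \tag{10}$$

This has two consequences. First, $|\Delta_T(r)-\Delta_T(c_j)|\le o(1)\,d(r,c_j)+O(h^2)$ on $K$. As $R_T(c_j,\eta)\to0$, only points of $K$ matter in its definition for large $T$. So $R_T(c_j,\eta)=O(h^2)$, and by Theorem 1,
$$d(\widehat c_j,c_j)=O(h^2). \tag{11}$$
Second, the jumps of $\widehat H_T$ in $]a_*,b_*]$ are $O(h^2)$. If $r$ satisfies the first acceptance condition, then $r^\pm\in\,]a_*,b_*]$, and therefore
$$\widehat H_T(r^\pm)-\widehat H_T(r)=\pm h+O(h^2),\qquad d(r^\pm,r)=(1+o(1))h. \tag{12}$$

The first $N$ entries of the list are eventually close to distinct interior points of $K$, so they satisfy the first condition. By (10)–(12), $\Gamma_T(\widehat c_j)\to|v_j-v_{j-1}|>0$. They are therefore eventually accepted.

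Suppose that $r=\widehat r_{N+1}$ satisfies the first condition. By (10) and (11), its $d$-distance from every cut-point is at least $(2-o(1))h$. By (12), $[r^-,r^+]$ then lies in a single region. With $E=h\,\omega(2h)+h^2$, formula (10) gives
$$\widehat F_T(r^+)-\widehat F_T(r)=d(r,r^+)\,w_T(r)+O(E).$$
Summing coordinates and using (12), we get $d(r,r^+)|w_T(r)|=h+O(E)$. Hence
$$\widehat F_T(r^+)-\widehat F_T(r)=h\,\frac{w_T(r)}{|w_T(r)|}+O(E).$$
The same expression holds for $\widehat F_T(r)-\widehat F_T(r^-)$. Thus $\Gamma_T(r)=O(\omega(2h)+h)$, which by (6) is eventually below $\lambda_T$. So the entry $\widehat r_{N+1}$ is eventually rejected. ■

*Proof of Theorem 5.* Both parts use the following construction. The second chain is i.i.d. uniform and independent of the first.

Integers $1=n_0<n_1<\cdots$ will be chosen recursively. Let $(Y^k_t)_t$, $k\ge1$, be independent stationary Markov chains on $\{0,1\}$. At each step, $Y^k$ is redrawn from the Bernoulli law of mean $2^{-k}$ with probability $1/n_k$, and is otherwise unchanged. Put $Y_t=(Y^k_t)_k$. Given $Y$, let the $S^1_t$ be independent with densities $e(Y_t,\cdot)$.

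In every case below, the densities $e(y,\cdot)$ are uniformly bounded in $L^2$. Their mean $\bar e$ is a nonconstant, nonincreasing step function, at least $1/2$ and never equal to $1$. We check that the pair then belongs to $\mathcal B$, with the jumps of $\bar e$ as cut-points.

The conditions on the marginals are immediate. The $\beta$-mixing coefficients are subadditive over independent components [Bradley, 2005]. The first chain is an instantaneous function of $Y$ and of an independent i.i.d. sequence, so
$$\beta(n)\le\sum_k2^{1-k}(1-1/n_k)^n\to0 .$$
Finally, $S^1_0$ is independent of its past given $Y_0$. Their mutual information is therefore at most $\mathbb E\int e\log(e/\bar e)\le2\,\mathbb E\int e^2<\infty$.

Let $E_k$ be the event that $Y^i_t=0$ for all $i\ge k$ and $1\le t\le n_k$. Then
$$\mathbb P(E_k^c)\le\sum_{i\ge k}2^{-i}(1+n_k/n_i)\le2^{2-k}. \tag{13}$$

(i) Suppose that a consistent sequence $\check N_T$ exists. Take a nonincreasing step density $f>1/2$ with exactly $N$ jumps, never equal to $1$. Let $\sigma$ equal $1$ on the left half of its first region, $-1$ on the right half, and $0$ elsewhere. There is $\delta_0>0$ such that, for $0<\delta\le\delta_0$, the density $f+\delta\sigma$ has the same properties, with $N+1$ jumps.

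Suppose that $n_i$ and continuous functions $\psi_i$ have been chosen for $i<k$. Put $\delta_k=\min(\delta_0,4^{-k-1}/n_{k-1})$, and let $\mathbb Q_k$ be the law of the pair defined by
$$e_k(y,\cdot)=f+\sum_{i<k}(1-2^iy_i)\psi_i+\delta_k\sigma .$$
The $\psi_i$ will satisfy $\int\psi_i=0$ and $|\psi_i|\le\delta_i$. Since $\sum_{i\ge1}2^i\delta_i\le1/4$, the $e_k(y,\cdot)$ are probability densities. Their mean is $f+\delta_k\sigma$, so $\mathbb Q_k$ has $N+1$ cut-points. Assumption 3 holds for the compensator with Lebesgue density $e_k(Y_t,\cdot)$.

By consistency, choose $n_k>n_{k-1}$ with $\mathbb Q_k\{\check N_{n_k}=N+1\}\ge1-2^{-k}$. Then choose a continuous $\psi_k$ such that
$$\int\psi_k=0,\qquad|\psi_k|\le\delta_k,\qquad\|\psi_k-\delta_k\sigma\|_1\le2^{-k}/n_k .$$

Let $\mathbb P$ be defined by $e(y,\cdot)=f+\sum_{i\ge1}(1-2^iy_i)\psi_i$. The mean density is $f$, so there are $N$ cut-points. The series converges uniformly in both variables, so the functions $e(y,\cdot)-f$ are equicontinuous. Hence Assumption 3 holds for some $\omega$.

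On $E_k$, for $1\le t\le n_k$,
$$\|e(Y_t,\cdot)-e_k(Y_t,\cdot)\|_1\le 2^{-k}/n_k+\sum_{i>k}\delta_i\le2^{1-k}/n_k .$$
By (13), the laws of the samples of length $n_k$ under $\mathbb P$ and $\mathbb Q_k$ are within total variation distance $2^{2-k}+2^{-k}$. Thus $\mathbb P\{\check N_{n_k}=N+1\}\to1$, a contradiction.

(ii) Suppose that such estimators $\check c_T$ exist. Use the densities (5), starting from $x_1=1/4$. Given $x_1,\dots,x_k$ and $n_1,\dots,n_{k-1}$, put $\phi_i=f_{x_{i+1}}-f_{x_i}$ for $i<k$, and let $\mathbb Q_k$ be defined by
$$e_k(y,\cdot)=f_{x_1}+\sum_{i<k}2^iy_i\phi_i .$$
The mean density is $f_{x_k}$. Choose $n_k>n_{k-1}$ such that
$$3\varepsilon_{n_k}\le16^{-k},\qquad\mathbb Q_k\{|\check c_{n_k}-x_k|\le\varepsilon_{n_k}\}\ge1-2^{-k},$$
and set $x_{k+1}=x_k+3\varepsilon_{n_k}$.

We have $\int\phi_k=0$, $\phi_k\ge-16^{-k}$ and $\|\phi_k\|_2\le4^{-k}$. Therefore all the $e_k(y,\cdot)$, and also $e(y,\cdot)=f_{x_1}+\sum_{i\ge1}2^iy_i\phi_i$, are probability densities, uniformly bounded in $L^2$.

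The law $\mathbb P$ defined by $e$ has mean density $f_c$, where $c=\lim x_k<1$. On $E_k$ the densities $e(Y_t,\cdot)$ and $e_k(Y_t,\cdot)$ coincide for $1\le t\le n_k$. By (13), $\mathbb P\{|\check c_{n_k}-x_k|\le\varepsilon_{n_k}\}\to1$. Since $c\ge x_k+3\varepsilon_{n_k}$, it follows that $\mathbb P\{|\check c_{n_k}-c|\le\varepsilon_{n_k}\}\to0$, a contradiction. ■

## REFERENCES

ADAMS T.M., NOBEL A.B., "On density estimation from ergodic processes", *Ann. Probab.* 26, 1998, p. 794-804.

BEN HARIZ S., WYLIE J.J., ZHANG Q., "Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences", *Ann. Statist.* 35, 2007, p. 1802-1826.

BRADLEY R.C., "Basic properties of strong mixing conditions. A survey and some open questions", *Probab. Surveys* 2, 2005, p. 107-144.

CASSANDRO M., COLLET P., DUARTE D., GALVES A., GARCIA J., "A stochastic model for the speech sonority", *Mathématiques et sciences humaines* 180, 2007, p. 43-55.

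CHAN K.S., "Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model", *Ann. Statist.* 21, 1993, p. 520-533.

FAYYAD U.M., IRANI K.B., "On the handling of continuous-valued attributes in decision tree generation", *Machine Learning* 8, 1992, p. 87-102.

FREEDMAN D., "The Poisson approximation for dependent events", *Ann. Probab.* 2, 1974, p. 256-269.

GONZALO J., PITARAKIS J.-Y., "Estimation and model selection based inference in single and multiple threshold models", *J. Econometrics* 110, 2002, p. 319-352.

GRØNNEBERG S., HERMANSEN G., HJORT N.L., "Estimation, inference and model selection for jump regression models", arXiv:2602.21663, 2026.

GYÖRFI L., "Strongly consistent density estimate from ergodic sample", *J. Multivariate Anal.* 11, 1981, p. 81-84.

HARDY G.H., LITTLEWOOD J.E., "A maximal theorem with function-theoretic applications", *Acta Math.* 54, 1930, p. 81-116.

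KHALEGHI A., RYABKO D., "Locating changes in highly dependent data with unknown number of change points", *Advances in Neural Information Processing Systems* 25, 2012.

NOBRE J., "Identificação de classes rítmicas de língua: modelagem de cadeias categorizadas da sonoridade usando árvores probabilísticas", *Revista Colombiana de Estadística* 31, 2008, p. 229-240.

RYABKO D., "Discrimination between B-processes is impossible", *J. Theoret. Probab.* 23, 2010, p. 565-575.

SIEGMUND D., "Confidence sets in change-point problems", *Internat. Statist. Rev.* 56, 1988, p. 31-48.

VOSTRIKOVA L.Yu., "Detecting 'disorder' in multidimensional random processes", *Soviet Math. Dokl.* 24, 1981, p. 55-59.

YAO S., "Weak but not strong asymptotic testability", arXiv:2607.26476, 2026.

YIN Y.Q., "Detection of the number, locations and magnitudes of jumps", *Comm. Statist. Stochastic Models* 4, 1988, p. 445-455.
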